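# A short proof of the local convergence of block coordinate descent in bi-level MDO

Claude

*Autonomous unpublished manuscript*

## Abstract

David, Gallard and Rondepierre solve the lower level of a bi-level multidisciplinary design optimization (MDO) architecture by block coordinate descent, and show that this method, BCD-MDF, converges locally and q-linearly. This paper gives a shorter proof, which uses only the implicit function theorem, the textbook second order test and the Pythagorean theorem. The assumptions are those of the original proof: $C^2$ data, independent active constraint gradients, strict complementarity, second order sufficiency, unique block minimizers, and separability of the constraints. As in the original proof, the rate holds in a norm adapted to the problem, and an example shows that this cannot be avoided. Separability needs some care. The original paper describes it in a neighborhood of the solution, but displays it only at the solution. We assume just the first and second order identities that its proof uses, which follow from the neighborhood version. With the pointwise version alone the statement is false, and we give a counterexample.

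**Keywords:** Multidisciplinary Optimization (MDO), Block Coordinate Descent (BCD), Local convergence, Orthogonal projections, Nonlinear programming

## 1 Introduction

Bi-level MDO architectures assign the shared design variables to an upper level and the disciplinary variables to a lower level. In [3], David, Gallard and Rondepierre solve the lower level one discipline at a time. Each discipline minimizes the common objective under its own constraints, which may depend on the other disciplines through the coupling variables. Their main theoretical result [3, Proposition 3.3] is the local q-linear convergence of this BCD-MDF algorithm.

Without constraints, the local convergence of block coordinate descent (**BCD**) is classical [1, 8]. For the coupled and constrained case, the only proof known to us is that of [3]. It establishes a fixed point property, invokes Fiacco's sensitivity theorem [4], and factors the Jacobian of a complete primal-dual sweep into block triangular matrices. These matrices split a permutation of the bordered Hessian, which is indefinite. The spectral radius is therefore bounded through a theorem of Ortega and Plemmons [7] on sign equivalent quadratic forms, after a case study of the eigenvectors.

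The contribution of this paper is a proof in which no splitting and no eigenvector appears. We linearize one block optimization rather than a sweep. On the tangent space of the active constraints, the Hessian of the Lagrangian is an inner product and the linearized block optimization is an orthogonal projection. The multipliers are outputs of the iteration and never feed back into it.

The ingredients are not new. The first step of the proof is Fiacco's argument [4], written out for one block. Viewing the Gauss-Seidel method as a product of orthogonal projections is standard for alternating projections and subspace corrections [5, 10]. The closest use of this idea is by Oseledets, Rakhuba and Uschmajew [9, Theorem 2.4], for alternating optimization along linear subspaces, without inequality constraints or multipliers. The last step is Ostrowski's attraction principle [8, Section 10.1], with an explicit norm. We observe that these ideas apply directly to BCD-MDF, and we prove what is needed from each of them.

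Section 2 describes the problem and the assumptions. Section 3 contains the proof, followed by a variant of the algorithm for which pointwise separability is enough. Section 4 shows on two small problems that the statement fails for BCD-MDF under pointwise separability alone, and that it fails in the Euclidean norm.

## 2 Lower level problem

### 2.1 The Block Coordinate Descent algorithm

The shared variables are fixed and omitted. The local variables $x=(x_1,\dots,x_p)\in\mathbb R^n$ lie in a product of boxes $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$, and $\Psi(x)$ denotes the couplings at equilibrium. Set $F(x)=f(x,\Psi(x))$. Let $c_i(x)\le 0$ gather the constraints $g_i(x_i,\Psi(x))\le0$ of the $i$-th discipline and the bounds defining $\mathcal X_i$. The lower level problem reads

$$\min_x\ F(x)\quad\text{s.t.}\quad c_i(x)\le 0,\quad i=1,\dots,p. \tag{$\mathcal P_{low}$}$$

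Freezing the other blocks $x_{\ne i}$ gives the $i$-th block problem

$$\min_{x_i}\ F(x)\quad\text{s.t.}\quad c_i(x)\le 0. \tag{$\mathbf{PB}_i(x_{\ne i})$}$$

Their Lagrangians are

$$\mathcal L(x,\lambda)=F(x)+\sum_{j=1}^p\lambda_j^\top c_j(x),\qquad \mathcal L_i(x,\lambda_i)=F(x)+\lambda_i^\top c_i(x).$$

An iteration of BCD-MDF, or sweep, treats $i=1,\dots,p$ in turn. It takes for $x_i^{k+1}$ the solution of $\mathbf{PB}_i(x^{k+1}_{1:i-1},x^k_{i+1:p})$, and for $\lambda_i^{k+1}$ the associated multiplier. We write $w^k=(x^k,\lambda^k)$.

### 2.2 Assumptions

**Definition 2.1 (Regular solution).** A solution $x^*$ of $(\mathcal P_{low})$ is regular if the following conditions hold.

1. $F$ and the $c_i$ are $C^2$ near $x^*$.
2. The gradients of the constraints active at $x^*$ are linearly independent.
3. The multiplier $\lambda^*$ is positive on every active constraint.
4. $H=\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$ is positive definite on the space $V$ of directions orthogonal to all the active gradients.

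These conditions are assumed in [3], where $x^*$ is moreover unique and $H$ is positive on the whole linearized cone, which contains $V$.

**Definition 2.2 (UBM).** The Unique Block Minimizer property holds if, for all $i$ and all $x\in\mathcal X$, the problem $\mathbf{PB}_i(x_{\ne i})$ has exactly one local minimizer, and this point is its global minimizer.

**Definition 2.3 (Separability).** The problem is separable at $w^*=(x^*,\lambda^*)$ if, for every $i$,

$$\frac{\partial c_j}{\partial x_i}(x^*)=0\quad\text{for all } j\ne i, \tag{S1}$$

$$\nabla^2_{x_ix_j}\mathcal L_i(x^*,\lambda_i^*)=\nabla^2_{x_ix_j}\mathcal L(x^*,\lambda^*)\quad\text{for all } j. \tag{S2}$$

This is the First Order Separability of [3], in the form in which it is used there. That assumption is introduced in [3, Section 3.2.1] as a property of a neighborhood of $x^*$. If $\partial c_j/\partial x_i=0$ near $x^*$ for all $j\neq i$, then $\nabla_{x_i}\mathcal L_i=\nabla_{x_i}\mathcal L$ near $x^*$, so both (S1) and (S2) hold. The formula displayed in [3, Definition 3.2] is only (S1), but (S2) is used in the proof of [3, Proposition 3.2] and again in [3, Equation (32)]. Section 4.1 shows that no proof can simply drop it.

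## 3 Convergence analysis

### 3.1 Local convergence of the BCD-MDF algorithm

**Proposition 3.1.** Let $x^*$ be a regular solution of $(\mathcal P_{low})$. Assume the UBM property and separability at $w^*$. Then there are a norm $\|\cdot\|$, a number $q<1$ and a neighborhood of $w^*$ such that, from every $w^0$ in this neighborhood with $x^0\in\mathcal X$, the BCD-MDF iterates are well defined and satisfy

$$\|w^{k+1}-w^*\|\le q\,\|w^k-w^*\|\qquad\text{for all }k\ge0.$$

Apart from the implicit function theorem, the only optimization or analysis theorem quoted in the proof is the following test.

**Second order test** [6, Theorem 12.6]. Consider a Karush-Kuhn-Tucker (KKT) point of a $C^2$ inequality constrained problem, whose multiplier is positive on every active constraint. If the Hessian of the Lagrangian is positive definite on the directions orthogonal to the active gradients, then the point is a strict local minimizer.

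*Proof of Proposition 3.1.* Let $a_i$ be the part of $c_i$ that is active at $x^*$, let $\mu_i^*>0$ be the corresponding part of $\lambda_i^*$, and let $B_i=\frac{\partial a_i}{\partial x_i}(x^*)$. By (S1), the Jacobian of the active constraints is $\operatorname{diag}(B_1,\dots,B_p)$. Hence each $B_i$ has independent rows, and

$$V=V_1\oplus\dots\oplus V_p,\qquad V_i=\{e\in\mathbb R^n : B_ie_i=0,\ e_{\ne i}=0\}.$$

We equip $V$ with the inner product $d^\top He$, and extend the resulting norm $|\cdot|$ to a norm on $\mathbb R^n$.

*1st step: One block optimization.* Fix $i$, and consider the equations

$$\nabla_{x_i}\big(F+\mu^\top a_i\big)(x)=0,\qquad a_i(x)=0, \tag{1}$$

with unknowns $(x_i,\mu)$ and parameter $x_{\ne i}$. By (S1), they hold at $(x^*,\mu_i^*)$. By (S1) and (S2), their linearization at this point, in a direction $(e,\nu)$, is

$$(He)_i+B_i^\top\nu=0,\qquad B_ie_i=0. \tag{2}$$

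If (2) holds with $e_{\ne i}=0$, then $e\in V_i$ and $e^\top He=-\nu^\top B_ie_i=0$. Thus $e=0$, and then $\nu=0$. The implicit function theorem therefore gives a $C^1$ solution $(x_i,\mu)$ of (1) for $x_{\ne i}$ near $x^*_{\ne i}$, passing through $(x_i^*,\mu_i^*)$.

The following conditions are open. They hold at $(x^*,\mu^*_i)$, the last one by (S2), so they persist along this solution:

- $\mu>0$, and the components of $c_i$ outside $a_i$ are negative;
- $\partial a_i/\partial x_i$ has independent rows;
- $\nabla^2_{x_ix_i}(F+\mu^\top a_i)$ is positive definite on the kernel of $\partial a_i/\partial x_i$.

By the second order test, $x_i$ is a local minimizer of $\mathbf{PB}_i(x_{\ne i})$. Its unique multiplier is $\mu$, completed by zeros. By UBM, this is the pair that the algorithm computes. So, near $x^*$, the $i$-th block optimization is given by a $C^1$ map $x\mapsto S_i(x)$ with $S_i(x^*)=x^*$, and its multiplier is a $C^1$ function of $x$ equal to $\lambda_i^*$ at $x^*$.

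*2nd step: A product of projections.* Let $P_i=S_i'(x^*)$, so that $A=P_p\cdots P_1$ is the derivative of a sweep. The vector $P_ie$ agrees with $e$ outside block $i$. Differentiating (1) shows that it satisfies (2) for some $\nu$. This has two consequences.

First, $A$ maps $\mathbb R^n$ into $V$. Indeed, $P_i$ sends block $i$ into $\ker B_i$, and the later factors leave this block unchanged.

Second, let $e\in V$. Then $P_ie\in V$ and $e-P_ie\in V_i$. Moreover $P_ie$ is orthogonal to $V_i$, since $h^\top HP_ie=-\nu^\top B_ih_i=0$ for all $h\in V_i$. By the Pythagorean theorem,

$$|P_ie|^2=|e|^2-|e-P_ie|^2.$$

So if $e\in V$ and $|Ae|\ge|e|$, none of the factors of $A$ moves $e$. Then $e$ is orthogonal to every $V_i$, which forces $e=0$. By compactness of the unit sphere of $V$, there is $\sigma\in[0,1)$ such that

$$|Ae|\le\sigma|e|\qquad\text{for all }e\in V. \tag{3}$$

*3rd step: The norm.* Write $w-w^*=(e,\delta)$, and let $w^+=(x^+,\lambda^+)$ be the result of a sweep started at $w$. By the first step, there is $C\ge1$ such that, near $w^*$,

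$$x^+-x^*=Ae+o(|e|),\qquad \|\lambda^+-\lambda^*\|_2\le C|e|. \tag{4}$$

Take any $q\in(\sigma,1)$, choose $\varepsilon>0$ with $\sigma+C\varepsilon<q$, and define

$$\|(e,\delta)\|=|Ae|+\varepsilon|e|+\varepsilon^2\|\delta\|_2 .$$

Since $Ae\in V$, (3) gives $|A^2e|\le\sigma|Ae|$. With (4), we obtain

$$\|w^+-w^*\|\le(\sigma+\varepsilon)|Ae|+C\varepsilon^2|e|+o(|e|)\le\big(\sigma+C\varepsilon+o(1)\big)\|w-w^*\|.$$

On a small enough ball centered at $w^*$, the last factor is at most $q$. The iterates then stay in this ball, and the result follows by induction. $\square$

**Discussion on the convergence result.** The fixed point property [3, Proposition 3.2] needs no separate argument, as it is part of the first step. The proof also identifies admissible rates: $q$ can be any number in $(\sigma,1)$, where $\sigma$ is the norm of the product of the projections onto $V_1^\perp,\dots,V_p^\perp$ in $V$.

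The norm depends on the problem. The same is true in [3], where q-linear convergence is deduced from a bound on a spectral radius. By equivalence of norms, the Euclidean error satisfies $\|w^k-w^*\|_2\le Kq^k\|w^0-w^*\|_2$ for some constant $K$.

### 3.2 A variant that only requires pointwise separability

Condition (S2) becomes unnecessary if each block accounts for the constraints of the others through their multipliers, an idea found in Conejo, Nogales and Prieto [2]. In this variant, block $i$ solves

$$\min_{x_i}\ F(x)+\sum_{j\ne i}\lambda_j^\top c_j(x)\quad\text{s.t.}\quad c_i(x)\le0, \tag{5}$$

with the latest values of $x_{\ne i}$ and $\lambda_{\ne i}$. The price is that block $i$ must evaluate the constraints of the other disciplines.

**Proposition 3.2.** Let $x^*$ be a regular solution satisfying (S1). Assume that, for parameters near $w^*$, each problem (5) has exactly one local minimizer, which is global. Then the conclusion of Proposition 3.1 holds for this variant.

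*Proof.* Add $\sum_{j\ne i}\lambda_j^\top c_j$ to $F$ in (1), and treat $\lambda_{\ne i}$ as a further parameter. The Lagrangian of (5) is $\mathcal L$ itself, so $H$ appears in the linearization without any use of (S2). By (S1), a variation of $\lambda_{\ne i}$ contributes nothing to it. The linearization is thus again (2), and the first two steps are unchanged. The derivative of a sweep at $w^*$ depends on $e$ only, so (4) holds up to terms $o(\|w-w^*\|)$. The third step absorbs these terms. $\square$

## 4 Application to two small problems

### 4.1 Pointwise separability is not sufficient for BCD-MDF

Take two blocks $x_1=(u,s)$ and $x_2=(v,t)$, both in $[-1,1]\times[-1,3]$, with couplings $(y_1,y_2)=\Psi(x)=(u,v)$. Let

$$f=s+t+s^2+t^2+u^2+v^2-4uv,\qquad g_1=2y_2^2-s,\qquad g_2=2y_1^2-t .$$

With multipliers equal to $1$ for $g_1,g_2$ and to $0$ for the bounds, the Lagrangian is the positive definite quadratic form

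$$\mathcal L=s^2+t^2+3u^2+3v^2-4uv .$$

Since $f\ge\mathcal L$ on the feasible set, $x^*=0$ is the unique solution. The active constraints are $g_1$ and $g_2$. Their gradients are independent, their multipliers are positive, and $H$ is positive definite on the whole space.

Each block problem minimizes a strictly convex function on a nonempty box, so UBM holds. Condition (S1) holds too: $\partial g_2/\partial x_1=(4u,0)$ vanishes at $x_1=x_1^*$, whatever the value of $x_2$, and symmetrically for $g_1$. All the hypotheses of [3, Proposition 3.3] are thus met if separability is read as (S1) alone.

However, block 1 sets $u$ to the projection of $2v$ on $[-1,1]$, and block 2 sets $v$ to the projection of $2u$. Hence

$$|v^{k+1}|=\min(4|v^k|,1),$$

and the iterates do not converge to $x^*$ from any starting point with $v^0\ne0$. The condition that fails is (S2), since $\partial_u^2\mathcal L_1=2$ while $\partial_u^2\mathcal L=6$. Proposition 3.2 does apply to this problem, and the factor $4$ then becomes $4/9$ to first order.

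### 4.2 The norm must depend on the problem

Minimize $\xi^2+\eta^2+\zeta^2+\xi\eta+\eta\zeta+\zeta\xi$ on $[-1,1]^3$, with three scalar blocks. The assumptions of Proposition 3.1 hold at $x^*=0$, where no constraint is active. A sweep ends in the plane $\xi+\eta+2\zeta=0$, and acts by

$$(\eta,\zeta)\mapsto\Big(\frac{\eta-\zeta}{4},\ \frac{\eta+3\zeta}{8}\Big).$$

The eigenvalues of this map are $8^{-1/2}e^{\pm \mathrm i\theta}$, with $2\cos2\theta=9/8$. As $9/8$ is not an algebraic integer, $\theta/\pi$ is irrational. The directions of the iterates are therefore dense in that plane whenever $(\eta^0,\zeta^0)\ne0$.

Now use $(\xi,10\eta,\zeta)$ as design variables, which does not change the algorithm. A sweep maps $(\xi,\eta,\zeta)=\tau(-2,0,1)$, for small $\tau>0$, to $\tau(-\frac12,-\frac14,\frac38)$. In the new variables, the Euclidean norm goes from $\sqrt5\,\tau$ to more than $\frac52\tau$. It also grows for nearby directions, so the Euclidean error increases infinitely often. The convergence is thus not q-linear in the Euclidean norm.

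## 5 Conclusion

Near a regular solution, under the UBM property and the separability conditions (S1) and (S2), a sweep of BCD-MDF is to first order a product of orthogonal projections on the tangent space of the active constraints. This gives a short proof of the local convergence result of [3], with q-linear rate in an explicit adapted norm. Condition (S2), which is implicit in [3], cannot be omitted for BCD-MDF. It can be omitted when the block objectives include the multiplier terms of the other disciplines, provided the modified block problems have unique local minimizers. As in [3], the analysis assumes exact block optimizations and does not cover the weakly coupled variant.
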